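# Minimax Cooperation for Federated Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated system can generate synthetic data without averaging parameters: each client trains its own generative model, and samples are drawn from the mixture of these models. We determine how much accuracy this loses relative to pooling the data, and how many clients must take part in each sample to recover it. For $K$ clients holding $n$ records each from heterogeneous $\beta$-smooth densities in dimension $d$, we find the minimax total variation error, up to logarithmic factors, over all local training rules and all adaptive protocols that consult $m$ clients per sample. Mixing matches pooling exactly when $\beta\le2$ or $K\lesssim n^{2\beta/d}$. Beyond this range a new rate appears, which we attain with a nonlinear multiscale sampler. Under differential privacy we again find the minimax rate, and it has a floor that only cooperation can lower. In high dimension the gap is exponential. For Gaussian data, mixing needs $\exp(\Theta(d/n))$ clients, whereas $O(d/n)$ clients suffice if $\sqrt{d/n}$ of them cooperate on each sample.

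## 1 Introduction

Federated learning (FL [1]) promises the accuracy of pooled data without the pooling. For large generative models, its usual method of repeated parameter averaging is costly. Hahn and Lee [2] proposed an alternative called DfD. Clients train diffusion models independently, optionally with differential privacy (DP), and the server uses their predictions to sample from the mixture of the local models. They analyze convergence to this mixture, and name partial client participation as a direction for future work.

Convergence to the mixture leaves open whether the mixture is a good target. Every component has seen only $n$ of the $N=Kn$ records. Averaging $K$ components reduces variance, but it does not remove bias. The classical remedy is to undersmooth each local estimator and accept negative values. A generative model cannot do this, because it must be a probability distribution.

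We therefore ask: *how many clients must cooperate on one synthetic sample for it to be as accurate as if the data had been pooled?* We call this number the *order* $m$ of a generator. Mixtures have order 1, and centralized training has order $K$. Our contributions are as follows.

- We find the minimax error at every order for smooth densities (Theorem 4.1). The lower bound covers any architecture and any amount of adaptive communication with the consulted clients. The matching sampler needs only polylogarithmically many scalars from each of them.
- We find the minimax error at every order under DP (Theorem 4.2). Up to logarithms, no mixture of private local models has error below $(n\varepsilon)^{-\beta/d}$.
- We prove a square-root law in high dimension, with and without DP (Theorem 5.1). Where full cooperation uses about $K_*$ clients, order about $\sqrt{K_*}$ does equally well. Smaller orders need $\exp(\Omega(K_*/m^2))$ times as many clients.

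## 2 Related Works

**Composing local generative models.** Diffusion models trained on separate data are combined at inference time in [2–5]. Cortes, Mohri and Zhong [6] analyze learned gates over given experts. Wu and Huang [7] prove pooled rates for federated diffusion models that are trained jointly, and centralized diffusion models are nearly minimax optimal [8]. To our knowledge, the best accuracy attainable with independent training and a given number of participants per sample has not been determined.

**Distributed and private estimation.** Averaging undersmoothed regression estimates can attain pooled rates [9]. Cai, Chakraborty and Vuursteen [10] obtain rates for regression under federated DP, and the first two terms of Theorem 4.2 are the density analogue of theirs. These estimators may use all clients at once. Private sampling from one dataset is studied in [11, 12]. The bound of [11] for finite alphabets is the closest precedent for the third term of Theorem 4.2 at $m=1$.

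**Techniques.** Nonnegative kernels cannot exploit more than two derivatives, and multiplicative correction is a known way around this [13, 14]. Our truncation across scales resembles that used for higher-order influence functions [15]. Our lower bounds use fingerprinting and score attacks [16, 17], together with a form of the decision-tree inequality of [18]. Definition 3.1 is a measure-valued conical junta [19]. The Gaussian analysis borrows variance compensation from [12], and second-moment and thresholding arguments from sparse signal detection [20].

## 3 Preliminaries

### 3.1 Federated Synthetic Data Generation

Client $i\in[K]$ holds a dataset $D_i$ of $n$ independent records with density $p_i$. Datasets are independent, and the target is $p^*=K^{-1}\sum_ip_i$. We write
$$N=Kn,\qquad M=mn,\qquad \Lambda=\log N .$$

Outside Section 5 and Appendix C, the densities are arbitrary members of
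$$\mathcal P=\{p\text{ a density on }\mathbb T^d:\ a\le p\le b,\ \|p-1\|_{C^\beta}\le L\}.$$
Here $\mathbb T^d$ is the unit torus, $0<a<1<b$ and $\beta,L>0$. The $C^\beta$ norm bounds the derivatives up to order $\lceil\beta\rceil-1$, and the Hölder constant of the highest ones with exponent $\beta+1-\lceil\beta\rceil$.

Constants $c,C$ depend only on $(\beta,d,a,b,L)$, and $N$ exceeds such a constant. We write $A\preceq B$ if $A\le\Lambda^CB$, and $A\approx B$ if also $B\preceq A$. The map $\operatorname{clip}_\tau$ is projection onto the centered interval or ball of radius $\tau$.

### 3.2 Generators of Order $m$

Client $i$ computes a *local model* $\theta_i$ from $D_i$ and its own randomness. The model may be a diffusion network, the dataset itself, or anything else.

**Definition 3.1 (Generator of order $m$).** A generator of order $m\le K$ consists of local training rules and nonnegative measures $A_S(\theta_S;\cdot)$, one for each $S\subseteq[K]$ with $|S|\le m$. The measure $A_S$ depends measurably on $\theta_S=(\theta_i)_{i\in S}$ alone, and
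$$Q_\theta=\sum_{|S|\le m}A_S(\theta_S;\cdot)$$
is a probability measure for every $\theta$. The *risk* is $\sup_{p_1,\dots,p_K\in\mathcal P}\mathbb E\,\mathrm{TV}(Q_\theta,p^*)$. Its infimum over generators of order $m$ is denoted $R_m$.

The synthetic dataset consists of any number of independent draws from $Q_\theta$.

Consider any protocol that consults at most $m$ clients per sample, chosen adaptively and over any number of rounds. It has order $m$. Indeed, let $A_S(E)$ be the probability that it consults exactly $S$ and outputs a point of $E$. This can be computed from $\theta_S$ by simulating the protocol and aborting if it contacts anyone else.

A mixture $\sum_iw_ip_{\theta_i}$ with fixed weights has order 1, however it is sampled. The Langevin loop of DfD contacts every client, but the mixture it aims at is subject to our bounds with $m=1$.

## 4 Proposed Method

### 4.1 Multiscale Correction of a Nonnegative Kernel

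Let $\beta>2$. Fix a smooth symmetric probability density $\kappa$ supported in the unit ball, and put $\kappa_h=h^{-d}\kappa(\cdot/h)$. Adding $\kappa_h$-noise to a record gives a draw from $p_h=\kappa_h*p$, whose bias is of order $h^2$.

We remove this bias by rejection sampling. That requires a bounded and nearly unbiased estimate of $p/p_h-1$ from only $M$ records. The main point is that such an estimate can use scales much finer than the typical spacing $M^{-1/d}$, at which there is usually no nearby record.

Let $\Phi$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For a coarse scale $H$ and a constant $B\ge2$, set
$$\ell_j=HB^{-j},\qquad\Delta_0=\Phi_H,\qquad\Delta_j=\Phi_{\ell_j}-\Phi_{\ell_{j-1}}\quad(j\ge1).$$
For a point $x$ and a probability measure $P$, define the formal power series
$$U_P(z)=\sum_{j\ge0}z^j\,\Delta_j*(P-\kappa_h*P)(x),\qquad V_P(z)=1-\frac1b\sum_{j\ge0}z^j\,\Delta_j*\kappa_h*P(x).$$
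Both are affine in $P$. For $P=p$,
$$\frac{U_p(1)}{b\,(1-V_p(1))}=\frac{p(x)}{p_h(x)}-1 .$$
Given independent empirical measures $\hat P^0,\dots,\hat P^J$, we estimate this quantity by
$$\hat\Gamma(x)=\Big[\frac1b\,U_{\hat P^0}\sum_{k=0}^JV_{\hat P^1}\cdots V_{\hat P^k}\Big]_{\le j_*},\tag{1}$$
where $[F]_{\le j_*}$ is the sum of the coefficients of $F$ of degree at most $j_*$. Truncating the total degree keeps $\hat\Gamma$ bounded with high probability.

### 4.2 Cooperative Sampling Algorithm

**(A) Groups.** Partition the clients into groups with sizes between $m/4$ and $m$.

**(B) Blocks.** Each client splits its records into $J(J+2)$ equal parts, discarding any remainder. Corresponding parts within a group form a block. The empirical measures of the blocks are denoted $\hat P^{t,k}$, for $1\le t\le J$ and $-1\le k\le J$. They are independent, and each has the group's average density as its mean.

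**(C) Sampling.** Each synthetic record is produced as follows.

> **Algorithm 1** Cooperative sampling with multiscale correction
>
> 1. Choose a group with probability proportional to its size.
> 2. For $t=1,\dots,J$:
>    - Draw $x\sim\kappa_h*\hat P^{t,-1}$.
>    - Collect from each member its contribution to the kernel sums at $x$.
>    - Compute $\hat\Gamma(x)$ by (1), using $\hat P^{t,0},\dots,\hat P^{t,J}$.
>    - With probability $\frac12\big(1+\operatorname{clip}_{1/2}\hat\Gamma(x)\big)$, return $x$.
> 3. Return a uniform point.

We will take $J,j_*=O(\Lambda)$, so a consulted client sends $O(\Lambda^3)$ scalars. For $m=1$ everything after step 1 is local, and the algorithm samples from an ordinary uniform mixture.

### 4.3 Theoretical Analysis

All proofs are in the appendix.

**Theorem 4.1 (Minimax error at order $m$).** *If $\beta\le2$, then $R_m\approx N^{-\beta/(2\beta+d)}$ for every $m$. If $\beta>2$ and $n\ge\Lambda^4$, then*
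$$R_m\ \approx\ N^{-\frac{\beta}{2\beta+d}}+\Big(N^{2(\beta+d)}\,(mn)^{d(\beta-2)}\Big)^{-\frac1{4\beta+6d+d^2}}.\tag{2}$$
*The lower bound holds for every $n$, even when all clients have the same density.*

To compare the terms, put
$$\nu=\frac N{M^{1+2\beta/d}},\qquad\alpha=\frac{2(\beta+d)}{4\beta+6d+d^2}.$$
The first term of (2) is the pooled rate and equals $M^{-\beta/d}\nu^{-\beta/(2\beta+d)}$. The second equals $M^{-\beta/d}\nu^{-\alpha}$. One checks that $\alpha<\beta/(2\beta+d)$ exactly when $\beta>2$.

Thus, for $\beta>2$ and up to logarithms, pooled accuracy is attainable if and only if $mn\ge N^{d/(2\beta+d)}$. For mixtures this condition reads $K\le n^{2\beta/d}$.

For example, let $\beta=8$, $d=16$ and $K=n^3$. Pooling gives error $n^{-1}$, and the best possible mixture gives $n^{-3/4}$. Closing the gap takes about $n$ clients per sample.

The lower bound has a simple source. An accurate generator must respond to local changes in the density, and it can do so only through the records it consults. If its error is well below $M^{-\beta/d}$, nonnegativity forces its outputs to lie very near those records. It then inherits the sampling noise of the full dataset at that fine scale.

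### 4.4 Privacy Guarantee

A training rule is $(\varepsilon,\delta)$-DP if $\Pr(\theta_i\in E\mid D_i)\le e^\varepsilon\Pr(\theta_i\in E\mid D_i')+\delta$ for all events $E$, whenever $D_i$ and $D_i'$ differ in one record [21]. As in [2], we impose this on every local model. All messages and all samples are then private by post-processing. Let $R_m^{\varepsilon,\delta}$ be the minimax risk under this constraint.

**Theorem 4.2 (Private minimax error at order $m$).** *For all $\beta>0$, $0<\varepsilon\le1$ and $0\le\delta\le2^{-d-6}/N$,*
$$R_m^{\varepsilon,\delta}\approx\min\Big\{1,\ N^{-\frac\beta{2\beta+d}}+\big(n\varepsilon\sqrt K\big)^{-\frac\beta{\beta+d}}+\big(n\varepsilon\sqrt m\big)^{-\frac\beta d}\Big\}.$$
*The upper bound is attained with $\delta=0$.*

The last term does not involve $K$, and it is present at every smoothness. Once a mixture of private models reaches this floor, more clients or better local training can gain only powers of $\log N$.

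## 5 High-dimensional Results

### 5.1 Setup

The constants above depend on $d$. To expose the role of dimension, let all clients have the distribution $\mathcal N(\mu,I_d)$, and take the risk over $\|\mu\|\le2\sqrt d$. Constants are now absolute. Define
$$K_*=\frac dn\ \text{ without privacy},\qquad K_*=\frac{d^2}{n^2}\ \text{ for $(1,\delta)$-DP local models with }0<\delta\le c/N.$$

### 5.2 Results

**Theorem 5.1 (Square-root law).**

*(a) In either setting, let $m\le c\sqrt{K_*}$. If a generator of order $m$ has risk at most $1/10$, then*
$$K\ \ge\ cK_*\exp\big(cK_*/m^2\big).$$

*(b) Let $v=1/n$ without privacy, and $v=1/n+C(d+\log N)\log(1/\delta)/n^2$ with privacy. For $2v\le m\le K$, some generator of order $m$ has risk at most*
$$e^{dv/m^2}\sqrt{2dv/K}+1/N .$$

Without privacy, $dv=K_*$. The number of clients needed is therefore $K_*\exp(\Theta(K_*/m^2))$, up to constant factors, whenever $m\le c\sqrt{K_*}$ and $mn\ge2$. With privacy and $n\le d$, the two parts locate the threshold at $m=d/n$, up to logarithmic factors.

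**Table 1: The value of cooperation.** In the cost of limited participation, $m$ cooperating clients act like one client with the listed number of records. Logarithmic factors are omitted, and a threshold below 1 means that mixing suffices.

| Setting | Equivalent records | Threshold order |
|---|---|---|
| Smooth, $\beta>2$ | $mn$ | $N^{d/(2\beta+d)}/n$ |
| Smooth, private | $\sqrt m\,n$ | $(n\varepsilon)^{-2}\min\{N^{2d/(2\beta+d)},(Kn^2\varepsilon^2)^{d/(\beta+d)}\}$, if $n\varepsilon\ge1$ |
| Gaussian | $m^2n$ | $\sqrt{d/n}$ |
| Gaussian, private, $n\le d$ | $mn$ | $d/n$ |

## 6 Limitation and Discussion

Our lower bounds apply to diffusion models, but the matching generators use kernels, polynomials or Gaussians. We do not show that networks trained by denoising attain these rates. Definition 3.1 also excludes joint training, routers fitted to all clients' data, and server memory carried between samples. Each of these is a form of cooperation that can raise the order to $K$.

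The smooth results assume known $\beta$ and densities bounded away from zero. We have not optimized logarithms, and we do not determine the non-private rate for $\beta>2$ and $n<\Lambda^4$. In the private Gaussian case we locate the threshold, but not the exact growth of $K$ below it.

## 7 Conclusion

Mixing independently trained models is statistically optimal in a range that can be stated exactly. Outside that range the loss is polynomial for smooth densities and exponential in high dimension. Cooperation at sampling time removes the loss, and Table 1 gives the number of participants it requires.

## Broader Impact

Algorithm 1 outputs small perturbations of training records and is not private. For sensitive data, the generator of Appendix A.1 or the private generator of Appendix C.2 should be used.

# Appendix

## A Upper Bounds in Theorems 4.1 and 4.2

For $\beta\le2$ without privacy, let each client smooth its empirical measure with $\kappa_h$. The uniform mixture is then the pooled kernel estimate, whose risk is at most $Ch^\beta+C(Nh^d)^{-1/2}$. Take $h=N^{-1/(2\beta+d)}$.

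### A.1 The Private Case and the Case $\nu\le1$

Partition the torus into cubes of side $h$. Let $(e_k)$ be the union of orthonormal bases for the polynomials of degree less than $\lceil\beta\rceil$ on each cube, and let $\Pi$ be the associated projection. Then
$$\sum_k|e_k(x)|\le Ch^{-d/2},\qquad\|\Pi p-p\|_\infty\le Ch^\beta\quad(p\in\mathcal P).$$

Client $i$ stores the numbers $n^{-1}\sum_{Y\in D_i}e_k(Y)$, each with independent Laplace noise of scale $Ch^{-d/2}/(n\varepsilon)$. This is $(\varepsilon,0)$-DP, since the $\ell_1$ sensitivity is at most $Ch^{-d/2}/n$. Let $f_i$ be the function with these coefficients, shifted by a constant so that it integrates to one. Then $\mathbb Ef_i=\Pi p_i$.

Form groups as in Section 4.2, and let $f_g$ be the average of the $f_i$ in group $g$. Apply Bernstein's inequality to each coefficient and take a union bound. For $h^{-d}\le N$, with probability at least $1-1/N$, every group satisfies
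$$\|f_g-\mathbb Ef_g\|_\infty\le C\Big(\sqrt{\frac\Lambda{Mh^d}}+\frac\Lambda{Mh^d}+\frac\Lambda{n\varepsilon\sqrt m\,h^d}\Big).$$
Choose $h$ with $1/h$ an integer, between one and two times
$$\max\Big\{N^{-\frac1{2\beta+d}},\ (n\varepsilon\sqrt K)^{-\frac1{\beta+d}},\ \Big(\frac{C\Lambda}M\Big)^{1/d},\ \Big(\frac{C\Lambda}{n\varepsilon\sqrt m}\Big)^{1/d}\Big\}.$$
If this maximum exceeds a small constant, the claimed bounds are trivial. Otherwise $a/2\le f_g\le2b$ for all groups on the event above.

The generator picks a group with probability proportional to its size. It proposes uniform points $x$ and accepts with probability $f_g(x)/(2b)$, truncated to $[0,1]$. After $C\Lambda$ rejections it returns a uniform point. Each trial needs one scalar from each member.

On the event above, $Q_\theta$ is within $1/N$ of $\bar f=K^{-1}\sum_if_i$ in total variation. By orthonormality,
$$\mathbb E\|\bar f-p^*\|_2\le Ch^\beta+C(Nh^d)^{-1/2}+C(n\varepsilon\sqrt K\,h^d)^{-1}\le Ch^\beta.$$
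Since $n\varepsilon\sqrt m\le M$, this proves the upper bound in Theorem 4.2.

Omitting the noise and the terms containing $\varepsilon$ gives risk at most $CN^{-\beta/(2\beta+d)}+C(\Lambda/M)^{\beta/d}$. This proves the upper bound in Theorem 4.1 when $\nu\le1$.

### A.2 Technical Lemmas

Now let $\beta>2$, $\nu>1$ and $n\ge\Lambda^4$. Put $\sigma=a/(4b)$, and choose $J=O(\Lambda)$ with $(1-\sigma)^J\le1/N$. In particular $(3/4)^J\le1/N$. Every block has $M'\ge cM/\Lambda^2$ records. Set
$$H=(C_1\Lambda^3/M)^{1/d},\qquad\zeta=B^{-j_*},\qquad h=c_1H\zeta^{(d+2)/2}.\tag{3}$$
The constants $B$, $C_1\ge1$ and $c_1\le1$ are fixed below. We have $H^{-d}\le N$, and $H$ is as small as needed because $M\ge\Lambda^4$.

Fix a group with average density $p\in\mathcal P$, one trial, and a point $x$. For a series $F=\sum_jF_jz^j$, write $\|F\|_{(\rho)}=\sum_j|F_j|\rho^j$. This norm is submultiplicative.

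**Lemma A.1 (Clipping is negligible).** $\mathbb E|\hat\Gamma(x)-\operatorname{clip}_{1/2}\hat\Gamma(x)|\le C/N$.

*Proof.* Call a block $\hat P$ *good* if
$$\hat P\{y:|y-x|\le2H\}\le CH^d\quad\text{and}\quad|\Phi_H*\kappa_h*(\hat P-p)(x)|\le a/4 .$$
Since $M'H^d\ge cC_1\Lambda$, Bernstein's inequality shows that for large $C_1$ a block is good with probability at least $1-N^{-4}$.

All kernels in (1) are supported within distance $2H$ of the origin. With constants independent of $B$,
$$\|\Delta_j*\kappa_h\|_\infty\le C\ell_j^{-d},\qquad\|\Delta_j-\Delta_j*\kappa_h\|_\infty\le Ch^2\ell_j^{-d-2}.\tag{4}$$
The second bound follows from Taylor's formula and the symmetry of $\kappa$.

Write $\hat V^k=V_{\hat P^k}$. We have $|\Phi_H*p_h-p_h|\le CH^\beta\le a/4$. So for a good block, $\Phi_H*\kappa_h*\hat P^k(x)\in[a/2,\,b+a/2]$, which gives $|\hat V^k_0|\le1-2\sigma$. By (4), also $|\hat V^k_j|\le CB^{dj}$ for $j\ge1$.

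Let $\eta_k=\|\hat V^k\|_{(B^{-d-1})}$ for $k\ge1$, and fix $B$ so large that $C\sum_{j\ge1}B^{-j}\le\sigma$. Then $\eta_k\le1-\sigma$ for a good block, and $\eta_k\le CN$ for every block. Hence $\mathbb E\eta_k^2\le(1-\sigma/2)^2$.

Let $\eta_0=H^{-d}\hat P^0\{y:|y-x|\le2H\}$. It is at most $C$ for a good block and at most $N$ always, so $\mathbb E\eta_0^2\le C$. By (4), the $j$th coefficient of $U_{\hat P^0}$ has absolute value at most $C\eta_0(h/H)^2B^{(d+2)j}$. The $j$th coefficient of $\sum_k\hat V^1\cdots\hat V^k$ has absolute value at most $B^{(d+1)j}\sum_k\eta_1\cdots\eta_k$. Multiplying the series and summing up to degree $j_*$ gives
$$|\hat\Gamma|\le C\frac{h^2}{H^2}B^{(d+2)j_*}\,\eta_0\sum_{k=0}^J\eta_1\cdots\eta_k=Cc_1^2\,\eta_0\sum_{k=0}^J\eta_1\cdots\eta_k .$$
For small $c_1$, this is at most $1/2$ when all $J+1$ blocks are good. Independence and Minkowski's inequality also give $\mathbb E\hat\Gamma^2\le C$. By Cauchy–Schwarz, the expected clipping error is at most $C((J+1)N^{-4})^{1/2}$. ∎

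**Lemma A.2 (Bias).** $|\mathbb E\hat\Gamma(x)-(p(x)/p_h(x)-1)|\le CH^\beta\zeta^{\beta+d}+C/N$.

*Proof.* Write $U=U_p$, $V=V_p$ and $W=\sum_{k\le J}V^k$. By independence, $\mathbb E\hat\Gamma=[UW/b]_{\le j_*}$.

Taylor's formula and symmetry give
$$p-p_h=-h^2\int\!\!\int_0^1(1-t)\,w^\top\nabla^2p(\cdot-thw)\,w\ \kappa(w)\,dt\,dw .$$
Hence $\|p-p_h\|_{C^{\beta-2}}\le Ch^2$. The moment conditions on $\Phi$ imply $\|\Phi_\ell*f-f\|_\infty\le C\ell^s\|f\|_{C^s}$ for $s\in\{\beta-2,\beta\}$. Therefore $|U_0|\le Ch^2$, $|V_0|\le1-2\sigma$, and for $j\ge1$,
$$|U_j|\le Ch^2H^{\beta-2}B^{-(\beta-2)j},\qquad|V_j|\le CH^\beta B^{-\beta j}.$$

Take $\rho=B^{\beta-1}$. Then $\|V-V_0\|_{(\rho)}\le CH^\beta\le\sigma$, and so
$$|W_0|\le1/\sigma,\qquad\|W-W_0\|_{(\rho)}\le\sum_kk(1-\sigma)^{k-1}CH^\beta\le CH^\beta .$$
Thus $|W_j|\le CH^\beta B^{-(\beta-1)j}$ for $j\ge1$. Convolving with the bounds on $U$,
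$$|(UW)_j|\le Ch^2H^{\beta-2}B^{-(\beta-2)j}\qquad(j\ge1).$$
Since $\beta>2$, the coefficients beyond $j_*$ sum in absolute value to at most $Ch^2(H\zeta)^{\beta-2}$. By (3) this is at most $CH^\beta\zeta^{\beta+d}$.

Finally, the sum of all coefficients of $UW/b$ is $(p/p_h-1)(1-V(1)^{J+1})$, and $0\le V(1)\le1-\sigma$. ∎

### A.3 The Case $\beta>2$, $\nu>1$

Let $q_t(x)$ be the proposal density of trial $t$ multiplied by its acceptance probability. The $q_t$ are independent and identically distributed, and $\int q_t\ge1/4$. The group's output density is
$$q=\sum_{t=1}^Jq_t\prod_{l<t}\Big(1-\int q_l\Big)+\prod_{l\le J}\Big(1-\int q_l\Big).$$

Put $e_*=H^\beta\zeta^{\beta+d}+1/N$. The proposal block is independent of $\hat\Gamma$, so Lemmas A.1 and A.2 give $\|\mathbb Eq_1-p/2\|_\infty\le Ce_*$. With $z_0=\int\mathbb Eq_1\ge1/4$, independence across trials gives
$$\mathbb Eq=\big(1-(1-z_0)^J\big)\frac{\mathbb Eq_1}{z_0}+(1-z_0)^J .$$
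Since $|z_0-1/2|\le Ce_*$, it follows that $\|\mathbb Eq-p\|_\infty\le Ce_*$.

Also $\|q\|_2\le1+\sum_t(3/4)^{t-1}\|\kappa_h*\hat P^{t,-1}\|_2$. Using $Mh^d\le C_1\Lambda^3$, we get
$$\mathbb E\|q\|_2^2\le C+\frac C{M'h^d}\le\frac{C\Lambda^3}{Mh^d}.$$
The groups are independent and have weights at most $m/K$. Hence $\mathbb E\|Q_\theta-\mathbb EQ_\theta\|_2^2\le C\Lambda^3/(Nh^d)$. The weighted average of the group densities is $p^*$, so by (3) the risk is at most
$$C\Lambda^{3\beta/d}M^{-\beta/d}\zeta^{\beta+d}+CM^{-\beta/d}\nu^{-1/2}\zeta^{-d(d+2)/4}+C/N.$$
Choose $j_*\ge0$ so that $\zeta$ is within a factor $B$ of $\nu^{-2/(4\beta+6d+d^2)}$. The risk is then $\preceq M^{-\beta/d}\nu^{-\alpha}$. ∎

## B Lower Bounds in Theorems 4.1 and 4.2

### B.1 Technical Lemmas

Given the models, draw the pair $(S,X)$ from $A_S(\theta_S;dx)$. Thus $X\sim Q_\theta$.

**Lemma B.1 (Locality).** *Fix the client distributions. Given $S$, $X$ and $(D_i,\theta_i)_{i\in S}$, the pairs $(D_i,\theta_i)_{i\notin S}$ are independent with their original laws. Consequently:*

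1. *If the $g_i(x;D_i,\theta_i)$ are bounded and have mean zero for every $x$, then $\mathbb E\sum_{i\le K}g_i(X)=\mathbb E\sum_{i\in S}g_i(X)$.*
2. *If $W_i(\theta_i)>0$ and $\mathbb EW_i\le1$, then $\mathbb E\prod_{i\in S}W_i\le1$.*

*Proof.* The joint law is $A_S(\theta_S;dx)\prod_i\Pr(dD_i,d\theta_i)$, and the first factor involves no $i\notin S$. This gives the main claim and part 1. For part 2, increase each $W_i$ by a constant factor to have mean one. Conditioning then gives $\mathbb E\prod_{i\in S}W_i=\mathbb E\prod_{i\le K}W_i=1$. ∎

Fix a generator, and let $R$ be the larger of its risk and $1/N$. We may assume that $R\Lambda$ is below a small constant, since otherwise all the lower bounds hold.

**The hard family.** Let $N^{-2/\beta}\le r\le1/2$ with $1/r$ an integer. Partition the torus into cells of side $r$, indexed by $k$. On each cell use the rescaled coordinate $u\in[-\frac12,\frac12)^d$. The *core* $I_k$ of the cell is $\{\|u\|_\infty\le\frac14\}$. The cores have total volume $2^{-d}$.

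Fix a smooth $\chi$ with $0\le\chi\le1$, compactly supported in $(-\frac12,\frac12)^d$ and equal to one on the core. Let $\psi_{k0},\dots,\psi_{k,d+1}$ be the functions
$$\chi(u),\quad\chi(u)u_1,\ \dots,\ \chi(u)u_d,\quad\chi(u)|u|^2$$
on cell $k$, extended by zero. Put $\varphi_{kl}=\psi_{kl}-\int\psi_{kl}$ and
$$p_\xi=1+\gamma\sum_{k,l}\xi_{kl}\varphi_{kl},\qquad|\xi_{kl}|\le T:=(2d/\beta+1)\Lambda,\qquad\gamma=cr^\beta/\Lambda.$$
For small $c$, every $p_\xi$ lies in $\mathcal P$.

Draw the $\xi_{kl}$ independently with density proportional to $e^{-|t|}$ on $[-T,T]$, and give every client the density $p_\xi$. Expectations now include $\xi$, and $\mathbb E_\xi$ conditions on it. Define
$$\mathsf V_{kl}=\sum_Y\frac{\varphi_{kl}(Y)}{p_\xi(Y)},$$
where the sum is over all $N$ records.

**Lemma B.2 (Response identity).** *Let each $f_k$ be a fixed function supported in cell $k$, with $|f_k|\le1$. For every $l$,*
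$$\Big|\sum_k\Big(\mathbb E[f_k(X)\mathsf V_{kl}]-\int f_k\varphi_{kl}\Big)\Big|\le CR\Lambda r^{-\beta}.$$

*Proof.* Let $G_k(\xi)=\mathbb E_\xi f_k(X)-\int f_kp_\xi$. Then $|G_k|\le2$. Since the supports are disjoint, also $\sum_k|G_k(\xi)|\le2R$.

Differentiating the product density of the data gives
$$\partial_{\xi_{kl}}G_k=\gamma\Big(\mathbb E_\xi[f_k(X)\mathsf V_{kl}]-\int f_k\varphi_{kl}\Big).$$
Integration by parts against the prior gives $|\mathbb E\,\partial_{\xi_{kl}}G_k|\le\mathbb E|G_k|+Ce^{-T}$. Sum over $k$, use $r^{-d}e^{-T}\le1/N\le R$, and divide by $\gamma$. ∎

**Lemma B.3 (Data-dependent tests).** *Let the function $Z$ depend on $\xi$, the data and the models, with $\mathbb E_\xi Z(x)=0$ for every $x$. Suppose that $\|Z\|_\infty\le CN$ always, and that $\|Z\|_\infty\le\tau$ with probability at least $1-N^{-2}$. Then $\mathbb EZ(X)\le2\tau R+C/N$.*

*Proof.* We have $\mathbb EZ(X)=\mathbb E\int Z\,d(Q_\theta-p_\xi)\le2\,\mathbb E[\|Z\|_\infty\mathrm{TV}(Q_\theta,p_\xi)]$. ∎

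### B.2 The Pooled Term

Take $r$ between one and two times $(C_2R\Lambda)^{1/\beta}$, with $C_2$ large. Apply Lemma B.2 with $f_k=1_{I_k}$ and $l=0$. Since $\sum_k\int_{I_k}\varphi_{k0}\ge2^{-d-1}$, we get
$$\mathbb E\sum_k1_{I_k}(X)\mathsf V_{k0}\ge2^{-d-2}.\tag{5}$$
The summands of $\mathsf V_{k0}$ are centered and bounded, with variance at most $Cr^d$. By Bernstein's inequality and a union bound, Lemma B.3 applies with $\tau=C(\sqrt{Nr^d\Lambda}+\Lambda)$.

As $R\Lambda$ is small, we obtain $R^2Nr^d\Lambda\ge c$. This gives $R\succeq N^{-\beta/(2\beta+d)}$. In particular $R>1/N$, so $R$ equals the risk.

### B.3 The Second Term of Theorem 4.1

Let $\beta>2$. We may assume $\nu>1$, since otherwise the pooled term dominates. We may also assume $R\Lambda\le c_2M^{-\beta/d}$ for a small $c_2$, since otherwise $R\succeq M^{-\beta/d}\ge M^{-\beta/d}\nu^{-\alpha}$.

Take $r$ between one and two times $(R\Lambda/M)^{1/(\beta+d)}$, and put $\eta=Mr^d$. Then $R\Lambda r^{-\beta}\le\eta$, and $\eta\le2^dc_2^{d/(\beta+d)}$. Set $h=C_3r\sqrt\eta$. We choose $C_3$ large and then $c_2$ small, so that $h\le r$.

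**Outputs lie near consulted records.** For $x\in I_k$ define
$$F_x(y)=\psi_{k0}(y)\big(1-|y-x|^2/h^2\big),$$
using Euclidean distance within the cell. Put $F_x=0$ when $x$ is in no core. For $x\in I_k$, the function $F_x$ is a linear combination of the $\psi_{kl}$ with coefficients bounded by $C(r/h)^2$. Also $F_x(x)=1$, and $\bar F_x=\int F_x$ satisfies $|\bar F_x|\le C(r/h)^2r^d$.

Apply Lemma B.2 to each coefficient, viewed as a function of $x$, and add the results:
$$\mathbb E\sum_Y\frac{F_X(Y)-\bar F_X}{p_\xi(Y)}\ge2^{-d}-C(r/h)^2\eta .$$
By Lemma B.1, we may restrict the sum to the records $D_S$ of the clients in $S$. There are at most $M$ of these, so dropping $\bar F_X$ costs at most $C(r/h)^2\eta$. Now $(r/h)^2\eta=C_3^{-2}$, and $F_x(y)/p_\xi(y)\le a^{-1}1\{|y-x|\le h\}$. For large $C_3$ we conclude that
$$\mathbb E\,\#\{Y\in D_S:|Y-X|\le h\}\ge a\,2^{-d-1}.\tag{6}$$

**This is visible in the full dataset.** Partition the torus into cubes with side in $[h,2h]$. Let $O(x)$ be the union of the cube containing $x$ and its neighbors. It contains the ball of radius $h$ around $x$, and has volume at most $(6h)^d$. Counting all $N$ records, put
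$$Z(x)=\#\{Y\in O(x)\}-N\int_{O(x)}p_\xi .$$
By Lemma B.1 and (6),
$$\mathbb EZ(X)\ge a2^{-d-1}-CMh^d\ge a2^{-d-2},$$
because $Mh^d\le\eta$ is small.

There are at most $N^C$ cubes. So Bernstein's inequality lets us apply Lemma B.3 with $\tau=C(\sqrt{Nh^d\Lambda}+\Lambda)$. As before, $R^2Nh^d\Lambda\ge c$. Substituting $h=C_3M^{1/2}r^{(d+2)/2}$ and the value of $r$ gives
$$R^{\frac{4\beta+6d+d^2}{2(\beta+d)}}\;N\;M^{\frac{d(\beta-2)}{2(\beta+d)}}\succeq1 .$$
This is the second term of (2). ∎

### B.4 The Privacy Terms of Theorem 4.2

Return to the $r$ of Section B.2, and define
$$s_{ik}=\mathbb E_\xi\Big[\sum_{Y\in D_i}\frac{\varphi_{k0}(Y)}{p_\xi(Y)}\ \Big|\ \theta_i\Big].$$
The output depends on the data only through the models. Hence (5) holds with $\mathsf V_{k0}$ replaced by $\sum_is_{ik}$.

Fix an event $E$ determined by $\theta_i$, and fix all records of client $i$ except one. Let $g(y)$ be the probability of $E$ when that record equals $y$. Privacy gives $\sup g-\inf g\le2\varepsilon\inf g+\delta$. Since $\int\varphi_{k0}=0$ and $\|\varphi_{k0}\|_1\le2r^d$,
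$$\Big|\int g\,\varphi_{k0}\Big|\le2r^d\Big(2\varepsilon\int g\,p_\xi+\delta\Big).$$
Average over the fixed records and sum over the $n$ positions. With $\omega=4n\varepsilon r^d$, this gives
$$|\mathbb E_\xi[s_{ik}1_E]|\le\omega\Pr\nolimits_\xi(E)+2nr^d\delta .$$
Taking $E=\{s_{ik}>\omega\}$ and $E=\{s_{ik}<-\omega\}$ yields $\mathbb E_\xi(|s_{ik}|-\omega)_+\le4nr^d\delta$.

Let $s'_{ik}=\operatorname{clip}_\omega s_{ik}-\mathbb E_\xi\operatorname{clip}_\omega s_{ik}$. Then $|s'_{ik}|\le2\omega$. Since $s_{ik}$ is centered, also $\sum_{i,k}\mathbb E|s_{ik}-s'_{ik}|\le8N\delta\le2^{-d-3}$. Therefore
$$Z(x)=\sum_k1_{I_k}(x)\sum_{i\le K}s'_{ik}\qquad\text{satisfies}\qquad\mathbb EZ(X)\ge2^{-d-3}.$$

We bound $\mathbb EZ(X)$ in two ways. First, Hoeffding's inequality and Lemma B.3 give
$$\mathbb EZ(X)\le CR\omega\sqrt{K\Lambda}+C/N .$$
Second, Hoeffding's lemma gives $\mathbb E_\xi e^{ts'_{ik}}\le e^{2t^2\omega^2}$. Part 2 of Lemma B.1 then gives $\mathbb E\exp(t\sum_{i\in S}s'_{ik})\le e^{2mt^2\omega^2}$. By part 1 and the maximal inequality for sub-Gaussian variables,
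$$\mathbb EZ(X)\le\mathbb E\max_k\Big|\sum_{i\in S}s'_{ik}\Big|\le C\omega\sqrt{m\Lambda}.$$

Since $\omega\le Cn\varepsilon(R\Lambda)^{d/\beta}$, the first bound gives $R\succeq(n\varepsilon\sqrt K)^{-\beta/(\beta+d)}$. The second gives $R\succeq(n\varepsilon\sqrt m)^{-\beta/d}$. Together with Section B.2, this proves the lower bound. ∎

## C Proof of Theorem 5.1

### C.1 Lower Bound

Suppose that the risk is at most $0.1$ and that $K<cK_*\exp(cK_*/m^2)$, for a sufficiently small absolute constant $c$. The condition $m\le c\sqrt{K_*}$ implies $M\le cd$, so $d$ is large.

Draw $\mu\sim\mathcal N(0,I_d)$, and write $p_\mu=\mathcal N(\mu,I_d)$. Since $\Pr(\|\mu\|>2\sqrt d)\le0.01$, we have $\mathbb E\,\mathrm{TV}(Q_\theta,p_\mu)\le0.11$.

The likelihood of $\theta_i$ relative to $\mu=0$ is
$$\mathcal L_i(\mu)=e^{-n\|\mu\|^2/2}\,\mathbb E_0\Big[\exp\Big\langle\mu,\sum_{Y\in D_i}Y\Big\rangle\ \Big|\ \theta_i\Big].$$
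Thus $\log\mathcal L_i+n\|\mu\|^2/2$ is convex. The score $s_i=\nabla\log\mathcal L_i(\mu)=\mathbb E_\mu[\sum_{Y\in D_i}(Y-\mu)\mid\theta_i]$ is centered.

**Step 1: The scores are essentially bounded.** Put $\omega=2d/\sqrt{K_*}$.

Without privacy, $\omega=2\sqrt{nd}$. Jensen's inequality and Gaussian concentration give $\mathbb E_\mu(\|s_i\|-\omega)_+\le\sqrt n\,e^{-d/2}$.

With privacy, $\omega=2n$. Let $E=\{\|s_i\|>\omega\}$ and $w(\theta_i)=1_E\,s_i/\|s_i\|$. For a record $Y\in D_i$, let $\theta_i'$ be trained with $Y$ replaced by an independent copy. Then $\theta_i'$ has the law of $\theta_i$ and is independent of $Y$. Privacy gives
$$\mathbb E_\mu\langle Y-\mu,w(\theta_i)\rangle_+\le e\,\mathbb E_\mu\langle Y-\mu,w(\theta_i')\rangle_++\delta\,\mathbb E_\mu\|Y-\mu\|\le2\Pr\nolimits_\mu(E)+\delta\sqrt d .$$
Summing over the records bounds $\mathbb E_\mu[\|s_i\|1_E]$, and yields $\mathbb E_\mu(\|s_i\|-\omega)_+\le n\delta\sqrt d$.

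Let $s_i'=\operatorname{clip}_\omega s_i-\mathbb E_\mu\operatorname{clip}_\omega s_i$, so that $\|s_i'\|\le2\omega$. In both settings,
$$\mathbb E\sum_{i\le K}\|s_i-s_i'\|\le\sqrt d/4000 .$$
Without privacy this uses $K\le cd\,e^{cd}$ and $n\le d$. With privacy it uses $N\delta\le c$. So with probability at least $0.99$,
$$\sum_{i\le K}\|s_i-s_i'\|\le\sqrt d/40.\tag{7}$$

**Step 2: The output correlates with the consulted scores.** Given $(S,\theta_S,X)$, the posterior density of $\mu$ is
$$\pi(\mu)\propto e^{-\|\mu\|^2/2}\prod_{i\in S}\mathcal L_i(\mu).$$
Let $t=100/d$ and $\mu'=\mu+t(\mu-X)$. By a change of variables,
$$\mathbb E[\pi(\mu')/\pi(\mu)]=(1+t)^{-d}\le e^{-90}.$$
Markov's inequality gives $\log\pi(\mu')-\log\pi(\mu)\le-85$ with probability at least $0.99$.

On the other hand, $\log\pi+(M+1)\|\cdot\|^2/2$ is convex. Therefore
$$\log\pi(\mu')-\log\pi(\mu)\ge-t\Big\langle X-\mu,\sum_{i\in S}s_i-\mu\Big\rangle-\frac{M+1}2t^2\|X-\mu\|^2 .$$
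So with probability at least $0.99$,
$$\sum_{i\in S}\langle X-\mu,s_i\rangle\ge0.85d+\langle X-\mu,\mu\rangle-\frac{50(M+1)}d\|X-\mu\|^2.\tag{8}$$

**Step 3: A test detects the correlation.** Put $\tau=d/(10m)$ and $Z_i(x)=\langle x-\mu,s_i'\rangle$. Define
$$g_i(x)=Z_i(x)-\operatorname{clip}_\tau Z_i(x)+\mathbb E_\mu\operatorname{clip}_\tau Z_i(x).$$
For fixed $\mu$ and $x$, the $g_i(x)$ are independent and centered, and $g_i\ge Z_i-2\tau$. Their variances sum to at most
$$\mathcal V(x)=\sum_i\mathbb E_\mu(|Z_i(x)|-\tau)_+^2 .$$

Let $X'\sim p_\mu$ be a fresh sample. Given $\mu$ and $\theta_i$, the variable $Z_i(X')$ is centered Gaussian with variance at most $4\omega^2$. By the assumption on $K$,
$$\mathbb E\,\mathcal V(X')\le4K\omega^2e^{-\tau^2/(8\omega^2)}=16d^2\frac K{K_*}e^{-K_*/(3200m^2)}\le10^{-6}d^2 .$$
Hence the set
$$\mathcal T=\big\{x:\ \|x-\mu\|\le2\sqrt d,\ \ |\langle x-\mu,\mu\rangle|\le d/20,\ \ \mathcal V(x)\le10^{-4}d^2\big\}$$
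contains $X'$ with probability at least $0.98$. It therefore contains $X$ with probability at least $0.87$.

Suppose that $X\in\mathcal T$ and that (7) and (8) hold. Since $200(M+1)\le0.05d$, we get $\sum_{i\in S}Z_i(X)\ge0.7d$, and so $\sum_{i\in S}g_i(X)\ge0.5d$. By Lemma B.1 and Chebyshev's inequality, the probability that $X\in\mathcal T$ and $|\sum_{i\notin S}g_i(X)|>0.1d$ is at most $0.01$.

Consider the set $\{x\in\mathcal T:\sum_{i\le K}g_i(x)\ge d/4\}$, which is determined by $\mu$ and $\theta$. We have shown that it contains $X$ with probability at least $0.84$. By Chebyshev's inequality, it contains $X'$ with probability at most $0.01$. This contradicts $\mathbb E\,\mathrm{TV}(Q_\theta,p_\mu)\le0.11$. ∎

### C.2 Upper Bound

Without privacy, let $\theta_i$ be the mean of $D_i$.

With privacy, first project each record onto the ball of radius $3\sqrt d+2\sqrt{\log N}$. Then take the mean and add $\mathcal N(0,(v-1/n)I_d)$ noise. This is $(1,\delta)$-DP, because Gaussian noise whose variance is $C\log(1/\delta)$ times the squared $\ell_2$ sensitivity suffices [21]. With probability at least $1-1/N$, the projection moves no record.

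At an additive cost of $1/N$ in risk, we may therefore assume in both settings that the $\theta_i$ are independent $\mathcal N(\mu,vI_d)$.

The generator chooses a uniform $m$-subset $S$ and samples from
$$q_S=\mathcal N\Big(\frac1m\sum_{i\in S}\theta_i,\ \Big(1-\frac vm\Big)I_d\Big).$$
Fix $S,S'$ with $|S\cap S'|=k$. Conditionally independent draws from $q_S$ and $q_{S'}$ are jointly Gaussian. Each has marginal $p_\mu$, and their cross-covariance is $\rho I_d$ with $\rho=kv/m^2\le1/2$. Their joint density at $(x,x)$ is $\mathbb E[q_S(x)q_{S'}(x)]$. Hence, with $\lambda=dv/m^2$,
$$\mathbb E\int\frac{q_Sq_{S'}}{p_\mu}=\Big(\int\frac{e^{-u^2/(1+\rho)+u^2/2}}{\sqrt{2\pi(1-\rho^2)}}\,du\Big)^d=(1-\rho)^{-d}\le e^{2\lambda k}.$$

For independent uniform $S$ and $S'$, the overlap $k$ is hypergeometric. Its moment generating function is at most that of $\mathrm{Bin}(m,m/K)$ [22, Theorem 4]. Thus
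$$1+\mathbb E\,\chi^2(Q_\theta\|p_\mu)\le\Big(1+\frac mK(e^{2\lambda}-1)\Big)^m\le e^y,\qquad y=\frac{2dv}Ke^{2\lambda}.$$
It follows that $\mathbb E\,\mathrm{TV}(Q_\theta,p_\mu)\le\min\{1,\frac12\sqrt{e^y-1}\}\le\sqrt y$, which is the claimed bound. ∎
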